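\documentclass[reqno,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[pdfborder={0 0 0}]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sfP}{{\sf P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cons}{\mathscr{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A maximum entropy proof of the Costa--Tamanini inequality in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of Tamanini's extension of Costa's inequality to entropic interpolations in $\R^n$, under the original regularity assumptions. The entropy power is a product of two factors, each of which is concave because Gaussians maximize entropy at given variance. The inequality then follows from the product rule and the Cauchy--Schwarz inequality. Neither Bochner's identity nor a formula for the second derivative of the entropy is needed. We also correct the description of the equality cases in the arXiv version of Tamanini's paper.
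\end{abstract}

\tableofcontents

\section{Introduction and statement of the result}

The entropy, the entropy power and the Fisher information of a probability density $u$ on $\R^n$ are
\[
\cH(u) := -\int u\log u, \qquad \cN(u) := e^{2\cH(u)/n}, \qquad \cI(u) := \int |\nabla\log u|^2u .
\]
All integrals are over $\R^n$, against Lebesgue measure. Write $\gamma_t(x) := (4\pi t)^{-n/2}e^{-|x|^2/4t}$ for the heat kernel and $\sfP_tu := \gamma_t*u$. Costa's inequality \cite{Costa} states that
\begin{equation}\label{eq:costa}
\frac{\dd^2}{\dd t^2}\cN(\sfP_tu) \le 0 .
\end{equation}
Short proofs were found by Dembo \cite{Dembo}, by Villani \cite{Villani}, and by Guo, Shamai and Verd\'u \cite{GSV}.

Tamanini \cite{Tamanini} extended \eqref{eq:costa} to curves with both endpoints prescribed. Let $T>0$ and let $\mu,\nu$ be probability measures with densities $u,v$. The Schr\"odinger system asks for non-negative functions $f,g$ with
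\begin{equation}\label{eq:system}
u = f\,\sfP_Tg, \qquad v = g\,\sfP_Tf .
\end{equation}
A solution, if there is one, is unique up to the rescaling $(cf,g/c)$ \cite{Jamison}. The \emph{$T$-entropic interpolation} between $\mu$ and $\nu$ is the curve
\[
\rho_t := f_tg_t, \qquad\text{where}\quad f_t := \sfP_tf, \quad g_t := \sfP_{T-t}g, \quad 0\le t\le T .
\]
It consists of probability densities, since $\int\rho_t = \int f\,\sfP_Tg = 1$. Its \emph{energy} is
\[
\cons_T(\mu,\nu) := \frac12\int|\nabla\log g_t-\nabla\log f_t|^2\rho_t - \frac12\cI(\rho_t) .
\]
This quantity is known to be independent of $t\in(0,T)$, a fact that we shall recover along the way.

We keep the hypotheses of \cite{Tamanini}. Let $\mathcal S'$ consist of the bounded measurable functions with bounded support. Let $\mathcal S''$ consist of the bounded, smooth, positive functions $f$ with $|\log f(x)|\le C(1+|x|^2)$ whose derivatives of order at least one decay faster than every power of $|x|$. We write $(\mu,\nu)\in\Upsilon_T$ if \eqref{eq:system} has a solution with $f,g\in\mathcal S'\cup\mathcal S''$. The purpose of this note is to give a simpler proof of the following result, which is \cite[Theorem 1.1]{Tamanini}.

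\begin{Theorem}[Tamanini]\label{thm:main}
If $T>0$ and $(\mu,\nu)\in\Upsilon_T$, then $t\mapsto\cN(\rho_t)$ is continuous on $[0,T]$ and of class $C^2$ on $(0,T)$, where it satisfies
\begin{equation}\label{eq:main}
\frac{\dd^2}{\dd t^2}\cN(\rho_t) \le \frac{4}{n^2}\,\cN(\rho_t)\,\cI(\rho_t)\,\cons_T(\mu,\nu) .
\end{equation}
For $\nu=\sfP_T\mu$ this is Costa's inequality \eqref{eq:costa}.
\end{Theorem}

The method also determines the extremal curves.

\begin{Theorem}\label{thm:equality}
Let $T>0$ and $(\mu,\nu)\in\Upsilon_T$. Equality holds in \eqref{eq:main} at some $t\in(0,T)$ if and only if, almost everywhere,
\begin{equation}\label{eq:extremal}
f(x) = c_1e^{-\alpha|x-m|^2}, \qquad g(x) = c_2e^{-\beta|x-m|^2}
\end{equation}
for some $m\in\R^n$, $c_1,c_2>0$ and $\alpha,\beta\ge0$ with $\alpha+\beta>0$. In that case it holds at every $t\in(0,T)$.
\end{Theorem}

This corrects \cite[Theorem 1.2]{Tamanini}, which lists only the forward and backward heat flows, that is, the cases $\alpha\beta=0$. (We refer throughout to the arXiv version of December 2020 and have not consulted the journal version.)

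Both proofs of Theorem \ref{thm:main} in \cite{Tamanini} start from L\'eonard's formula \cite{Leonard}, which expresses the second derivative of $\cH(\rho_t)$ through the operator $\Gamma_2$. They then estimate it by means of Bochner's identity. The related results of Ripani \cite{Ripani} and of Wang and Li \cite{WangLi} rest on the same second-order calculus. The proof below does without it. We differentiate the entropy only once, and the convexity comes from Shannon's bound \cite{Shannon} for a square-integrable random vector $Z$ with density $k$:
\begin{equation}\label{eq:shannon}
\cH(k) \le \frac n2\log\Big(\frac{2\pi e}{n}\Var Z\Big), \qquad \Var Z := \E|Z-\E Z|^2 .
\end{equation}
This is just Jensen's inequality $\int k\log(\gamma/k)\le0$, with $\gamma$ the isotropic Gaussian density having the mean and variance of $Z$.

The closest earlier work is that of Clerc, Conforti and Gentil. Using second-order calculus, they proved the concavity of the factors into which we shall split $\cN(\rho_t)$ \cite[Section 4.3.1]{CCG1}. In \cite{CCG2} they showed that the resulting tangent line inequalities are equivalent to the local logarithmic Sobolev inequalities of Bakry and Ledoux \cite{BL}. Our inequality \eqref{eq:local} is the reverse one of these in $\R^n$, and the link between reverse logarithmic Sobolev inequalities and \eqref{eq:shannon} is in Chafa\"i \cite{Chafai}. The splitting of the entropy into a forward and a backward part is used in \cite{Leonard,Tamanini}, and conditional variances are the tool of \cite{GSV}. What we add is the observation that one can run the implication of \cite{CCG2} backwards, starting from \eqref{eq:shannon}, and that multiplying the two factors gives \eqref{eq:main}. None of these results is assumed in the proof.

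Our argument uses the explicit Euclidean heat kernel. We make no claim about the separate Riemannian statement \cite[Theorem 1.3]{Tamanini}.

\medskip

Section \ref{sec:proof} contains the whole proof of Theorem \ref{thm:main}, regularity included. In Section \ref{sec:deficit} we bound the deficit from below and deduce Theorem \ref{thm:equality}.

\section{Proof by maximum entropy}\label{sec:proof}

Section \ref{sec:heuristics} explains the idea, and Section \ref{sec:rigorous}, which does not depend on it, gives the proof. We abbreviate $\cons:=\cons_T(\mu,\nu)$.

\subsection{Heuristics}\label{sec:heuristics}

If $f$ and $g$ are multiples of $\gamma_\sigma$ and $\gamma_\tau$, then
\begin{equation}\label{eq:gauss}
\rho_t=\gamma_r, \qquad \cN(\rho_t)=4\pi e\,r, \qquad\text{where}\quad r=\frac{(\sigma+t)(\tau+T-t)}{\sigma+\tau+T}.
\end{equation}
So the entropy power is a product of two affine functions of $t$. In general it will be a product $FG$ of two concave functions.

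To see where concavity comes from, view $\rho_t$ as the law at time $t$ of a Brownian path $X$ weighted by $f(X_0)g(X_T)$, and try to recover $X_{t-h}$ from $X_t$. The conditional entropy and the mean square error turn out to satisfy
\[
e^{2\cH(X_{t-h}\mid X_t)/n} = 4\pi eh\,\frac{F(t-h)}{F(t)}, \qquad
\frac{2\pi e}{n}\,\E\Var(X_{t-h}\mid X_t) = 4\pi eh\,\frac{F(t)-hF'(t)}{F(t)} .
\]
Shannon's bound says that the first quantity is at most the second, that is, that $F$ lies below its tangent line. Reversing time gives the same for $G$.

\subsection{Proof of the result}\label{sec:rigorous}

We first dispose of integrability. For $0<t<T$ the functions $f_t,g_t$ are smooth, positive and uniformly bounded. Call a function of $(t,x)$ \emph{admissible} if it equals $\rho_t$ times a polynomial in $\log f_t$, $\log g_t$ and their partial derivatives in $(t,x)$.

\begin{Lemma}\label{lem:regular}
Let $(\mu,\nu)\in\Upsilon_T$. Every admissible function is $O((1+|x|)^{-n-1})$, locally uniformly in $t\in(0,T)$. Moreover, $t\mapsto\cH(\rho_t)$ is continuous on $[0,T]$.
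\end{Lemma}

\begin{proof}
As $|x|\to\infty$, $\nabla f_t$ decays faster than every power, uniformly in $t\in(0,T)$: write it as $(\nabla\gamma_t)*f$ if $f\in\mathcal S'$, and as $\gamma_t*\nabla f$ if $f\in\mathcal S''$. The same holds for $\nabla g_t$, hence for $\nabla\rho_t$. Being integrable, $\rho_t$ has lower limit $0$ along almost every ray from the origin. Integrating its gradient from infinity, we get
\[
\sqrt{\rho_t(x)}\le C(1+|x|)^{-n-1} \qquad\text{for all } t\in(0,T).
\]
Since $|\rho_t\log\rho_t|\le C\sqrt{\rho_t}$, and $\rho_t$ tends almost everywhere to $u$ as $t\to0$ and to $v$ as $t\to T$, the entropy is continuous by dominated convergence.

Let $D$ be a partial derivative of any order in $(t,x)$, and let $0<\varepsilon<1$. As $D\gamma_t/\gamma_t$ is a polynomial in $x$ and $1/t$, H\"older's inequality gives
\[
|Df_t|\le C\big(\sfP_t(f^{1/(1-\varepsilon)})\big)^{1-\varepsilon}\le C'f_t^{1-\varepsilon},
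\]
locally uniformly in $t$. Hence $\log f_t$ and each of its derivatives are $O(f_t^{-\varepsilon})$, and so $O(\rho_t^{-\varepsilon})$, for every $\varepsilon>0$. The same applies to $\log g_t$. Thus admissible functions are $O(\sqrt{\rho_t})$.
\end{proof}

Derivatives of admissible functions are admissible. Their integrals are therefore smooth in $t\in(0,T)$, and we may differentiate under the integral sign and integrate by parts. In particular, since $\partial_tg_t=-\Delta g_t$,
\begin{equation}\label{eq:dual}
\frac{\dd}{\dd t}\int w_tg_t=\int(\partial_tw_t-\Delta w_t)\,g_t \qquad\text{whenever $w_tg_t$ is admissible.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the two factors.} Regard $a:=\nabla\log f_t$ and $b:=\nabla\log g_t$ as vectors of $L^2(\rho_t;\R^n)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Then
\[
\cI(\rho_t)=\|a+b\|^2, \qquad \cons=-2\langle a,b\rangle=2\int g_t\,\Delta f_t ,
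\]
and \eqref{eq:dual} with $w_t=\Delta f_t$ shows that $\cons$ is constant. Put
\[
\varphi(t):=-\int\rho_t\log f_t-\frac{t\cons}{2}, \qquad \psi(t):=-\int\rho_t\log g_t+\frac{t\cons}{2},
\]
so that
\[
\cN(\rho_t)=F(t)G(t), \qquad F:=e^{2\varphi/n}, \quad G:=e^{2\psi/n}.
\]
The asserted regularity follows from Lemma \ref{lem:regular}. Exchanging $f$ with $g$ and $t$ with $T-t$ turns $\varphi$ into $\psi$, up to an additive constant. Since $(\partial_t-\Delta)(f_t\log f_t)=-|\nabla f_t|^2/f_t$, formula \eqref{eq:dual} and this symmetry give
\begin{equation}\label{eq:first}
\varphi'(t)=\langle a,a+b\rangle=-\int\rho_t\,\Delta\log f_t, \qquad \psi'(t)=-\langle b,a+b\rangle .
\end{equation}

\emph{Step 2: each factor is concave.} Fix $0<s<t<T$ and $x\in\R^n$, and put $h:=t-s$. Let $Z$ be a random vector with density
\[
k(z):=\frac{f_s(x+z)\,\gamma_h(z)}{f_t(x)} .
\]
Differentiating $f_t(x)=\int f_s(y)\gamma_h(y-x)\,\dd y$ in $x$ yields the classical identities (cf.\ \cite{HN})
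\[
\E Z=2h\frac{\nabla f_t}{f_t}, \qquad \E|Z|^2=2nh+4h^2\frac{\Delta f_t}{f_t}, \qquad \Var Z=2nh+4h^2\Delta\log f_t ,
\]
with all functions evaluated at $x$. As $-\log\gamma_h(z)=\frac n2\log(4\pi h)+|z|^2/4h$, the second identity gives
\[
\cH(k)=\frac n2\log(4\pi eh)+\log f_t-\frac{\sfP_h(f_s\log f_s)}{f_t}+h\frac{\Delta f_t}{f_t}.
\]
Shannon's bound \eqref{eq:shannon} therefore reads
\begin{equation}\label{eq:local}
\log f_t-\frac{\sfP_h(f_s\log f_s)}{f_t}+h\frac{\Delta f_t}{f_t}\le\frac n2\log\Big(1+\frac{2h}{n}\Delta\log f_t\Big).
\end{equation}
Integrate against $\rho_t=f_tg_t$. On the left use the symmetry of $\sfP_h$ and $\sfP_hg_t=g_s$; on the right use Jensen's inequality and \eqref{eq:first}. The result is
\[
\varphi(s)-\varphi(t)\le\frac n2\log\Big(1-\frac{2h}{n}\varphi'(t)\Big), \qquad\text{that is,}\qquad F(t-h)\le F(t)-hF'(t).
\]
By Taylor's formula as $h\downarrow0$, $F''\le0$. By symmetry, $G''\le0$.

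\emph{Step 3: the product rule.} By Step 2 and \eqref{eq:first},
\[
(FG)''\le2F'G'=-\frac{8}{n^2}\,\cN(\rho_t)\,\langle a,a+b\rangle\langle b,a+b\rangle .
\]
Expanding the product and applying the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gram}
\langle a,a+b\rangle\langle b,a+b\rangle=\langle a,b\rangle\|a+b\|^2+\big(\|a\|^2\|b\|^2-\langle a,b\rangle^2\big)\ge-\frac12\,\cons\,\cI(\rho_t).
\end{equation}
This proves \eqref{eq:main}. If $\nu=\sfP_T\mu$, then $(f,g)=(u,1)$ solves \eqref{eq:system}. Hence $\rho_t=\sfP_tu$, $b=0$ and $\cons=0$, and \eqref{eq:main} becomes \eqref{eq:costa}.
\end{proof}

\section{Proof of Theorem \ref{thm:equality} by a deficit estimate}\label{sec:deficit}

We keep the notation of the last proof, and write $|\cdot|$ for the Hilbert--Schmidt norm of a matrix. To obtain a remainder term, compare $k$ with the Gaussian density that has the same mean and covariance matrix. This replaces \eqref{eq:shannon} by $\cH(k)\le\frac12\log\det(2\pi e\Cov Z)$. The differentiation in Step 2 gives
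\[
\Cov Z=2h(\Id+2hQ), \qquad Q:=\nabla^2\log f_t .
\]
So the right-hand side of \eqref{eq:local} may be replaced by $\frac12\log\det(\Id+2hQ)$, which recovers an inequality of Eskenazis and Shenfeld \cite[(30)]{ES}. Integrating against $\rho_t$ and adding $h\varphi'(t)=-h\int\rho_t\tr Q$, we find
\[
\varphi(t-h)-\varphi(t)+h\varphi'(t)\le-\frac12\int\big[2h\tr Q-\log\det(\Id+2hQ)\big]\rho_t .
\]
The bracket is non-negative, and after division by $h^2$ it tends pointwise to $2|Q|^2$ as $h\downarrow0$. Fatou's lemma gives $\varphi''\le-2\int|Q|^2\rho_t$, whence
\[
-\frac{F''}{F}=-\frac2n\varphi''-\frac4{n^2}(\varphi')^2\ge\frac4n\int\Big|Q+\frac{\varphi'}{n}\Id\Big|^2\rho_t .
\]
Insert this and the symmetric bound for $G$ into $(FG)''=F''G+FG''+2F'G'$, and use the identity in \eqref{eq:gram}. We obtain
\begin{equation}\label{eq:deficit}
\begin{split}
\frac{4}{n^2}\,\cI(\rho_t)\,\cons-\frac{(FG)''}{FG}
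\ge{}&\frac4n\int\bigg(\Big|\nabla^2\log f_t+\frac{\varphi'}{n}\Id\Big|^2+\Big|\nabla^2\log g_t-\frac{\psi'}{n}\Id\Big|^2\bigg)\rho_t\\
&+\frac{8}{n^2}\big(\|a\|^2\|b\|^2-\langle a,b\rangle^2\big).
\end{split}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:equality}]
Suppose that equality holds in \eqref{eq:main} at time $t$. By \eqref{eq:deficit}, the Hessians of $\log f_t$ and $\log g_t$ are constant multiples of $\Id$, and $a,b$ are linearly dependent. Being bounded, each of $f_t,g_t$ is then a constant or a multiple of an isotropic Gaussian density. They are not both constant, because $\int\rho_t=1$. If both are Gaussian, with centres $m$ and $m'$, then $a$ and $b$ are non-zero multiples of $x-m$ and $x-m'$, and linear dependence forces $m=m'$.

It remains to pass from $f_t$ to $f$; the argument for $g$ is the same. In the sense of distributions, $\widehat{f_t}=e^{-t|\xi|^2}\widehat f$, so $\sfP_t$ is injective on bounded functions. Thus $f$ is constant if $f_t$ is. If $f_t=c\,\gamma_\kappa(\cdot-m)$, then $\int f=c$ by Tonelli's theorem, and
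\[
\widehat f(\xi)=c\,e^{-im\cdot\xi}\,e^{-(\kappa-t)|\xi|^2}.
\]
The Riemann--Lebesgue lemma forces $\kappa>t$, so $f=c\,\gamma_{\kappa-t}(\cdot-m)$. This proves \eqref{eq:extremal}.

Conversely, assume \eqref{eq:extremal}, and translate so that $m=0$. If $\alpha\beta=0$, then $\cons=0$ and $\rho_t$ is a forward or backward heat flow of isotropic Gaussians. Hence $\cN(\rho_t)$ is affine and both sides of \eqref{eq:main} vanish. Otherwise we are in the situation of \eqref{eq:gauss}, with $\sigma=1/(4\alpha)$ and $\tau=1/(4\beta)$. Setting $S:=\sigma+\tau+T$, we have
\[
\frac{\dd^2}{\dd t^2}\cN(\rho_t)=-\frac{8\pi e}{S}, \qquad \cN(\rho_t)\,\cI(\rho_t)=2\pi en, \qquad
\cons=-\frac{\int|x|^2\gamma_r}{2(\sigma+t)(\tau+T-t)}=-\frac nS .
\]
So \eqref{eq:main} is an equality at every $t\in(0,T)$.
\end{proof}

In this last case $f,g\in\mathcal S''$ and $\cons\ne0$, so the interpolation is covered by Theorem \ref{thm:main} and is not a heat flow. It is missed in \cite[Section 3]{Tamanini} at the point where equality in the Cauchy--Schwarz inequality is taken to imply $a+b=\pm(b-a)$, whereas it only implies that these two fields are linearly dependent.

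{\small
\begin{thebibliography}{99}

\bibitem{BL} D.~Bakry and M.~Ledoux, \emph{A logarithmic Sobolev form of the Li--Yau parabolic inequality}, Rev. Mat. Iberoam., 22 (2006), pp.~683--702.

\bibitem{Chafai} D.~Chafa\"i, \emph{Gaussian maximum of entropy and reversed log-Sobolev inequality}, arXiv:math/0102227.

\bibitem{CCG1} G.~Clerc, G.~Conforti and I.~Gentil, \emph{Long-time behaviour of entropic interpolations}, arXiv:2007.07594.

\bibitem{CCG2} G.~Clerc, G.~Conforti and I.~Gentil, \emph{On the variational interpretation of local logarithmic Sobolev inequalities}, arXiv:2011.05207.

\bibitem{Costa} M.~Costa, \emph{A new entropy power inequality}, IEEE Trans. Inform. Theory, 31 (1985), pp.~751--760.

\bibitem{Dembo} A.~Dembo, \emph{Simple proof of the concavity of the entropy power with respect to added Gaussian noise}, IEEE Trans. Inform. Theory, 35 (1989), pp.~887--888.

\bibitem{ES} A.~Eskenazis and Y.~Shenfeld, \emph{Intrinsic dimensional functional inequalities on model spaces}, arXiv:2303.00784.

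\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u, \emph{Proof of entropy power inequalities via MMSE}, in Proc. IEEE International Symposium on Information Theory, 2006.

\bibitem{HN} C.~Hatsell and L.~Nolte, \emph{Some geometric properties of the likelihood ratio}, IEEE Trans. Inform. Theory, 17 (1971), pp.~616--618.

\bibitem{Jamison} B.~Jamison, \emph{Reciprocal processes}, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 30 (1974), pp.~65--86.

\bibitem{Leonard} C.~L\'eonard, \emph{On the convexity of the entropy along entropic interpolations}, arXiv:1310.1274.

\bibitem{Ripani} L.~Ripani, \emph{Convexity and regularity properties for entropic interpolations}, arXiv:1711.08230.

\bibitem{Shannon} C.~E.~Shannon, \emph{A mathematical theory of communication}, Bell System Tech. J., 27 (1948), pp.~379--423 and 623--656.

\bibitem{Tamanini} L.~Tamanini, \emph{A generalization of Costa's entropy power inequality}, arXiv:2012.12230 (2020); published in IEEE Trans. Inform. Theory (2022).

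\bibitem{Villani} C.~Villani, \emph{A short proof of the ``concavity of entropy power''}, IEEE Trans. Inform. Theory, 46 (2000), pp.~1695--1696.

\bibitem{WangLi} Y.-Z.~Wang and X.-D.~Li, \emph{Entropy formulas for Schr\"odinger bridges on Riemannian manifolds and Ricci flow}, arXiv:2612.44170.

\end{thebibliography}}

\end{document}
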